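\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Barrier Meta-Regularization: Adapting the Learning Rate\\ to Unknown Curvature at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose \textit{Barrier Meta-Regularization}, a learning-rate rule for online convex optimization on a domain of diameter $D$. It is not told the horizon $T$, the gradient bound $G$, or the strong-convexity parameter $\mu$. Its regret is $O\big(\frac{G^2}{\mu}\ln(1+\mu D\sqrt T/G)\big)$, the minimax order, uniformly over the whole range from convex to strongly convex losses. For any chosen $\varepsilon$, its leading constant on strongly convex losses is within a factor $1+\varepsilon$ of gradient descent tuned with the true $\mu$, and its regret on convex losses is asymptotically $O\big(GD\sqrt{T\ln(1/\varepsilon)}\big)$. We prove that the factor $\sqrt{\ln(1/\varepsilon)}$ is necessary for every deterministic gradient-based method. On a box, and given a gradient bound, the diagonal version is projected gradient descent with positive learning rates. We also prove that non-increasing learning rates cannot adapt to curvature.
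\end{abstract}

\section{Introduction}
The right learning rate for online gradient descent depends on the curvature of the losses. Rates of order $D/(G\sqrt t)$ give regret $O(GD\sqrt T)$ on convex losses \cite{zinkevich}. The rates $1/(\mu t)$ give $\frac{G^2}{2\mu}(1+\ln T)$ on $\mu$-strongly convex losses \cite{hak}. Since $\mu$ is rarely known, one would like the learning rate to find the right regime by itself.

Two approaches are relevant. The first derives the learning rate from a regularizer. Xie, Jin, Lin and Zhang \cite{xie} call this Meta-Regularization. Their main regret theorem \cite[Theorem 8]{xie} is an AdaGrad-type bound of order $\sum_j\|g_{0:T-1,j}\|_2$. For logarithmic regret \cite[Theorem 6]{xie} they use a different algorithm, tuned with $G$ and $\mu$. The second approach, universal online learning, obtains $O(\sqrt T)$ and $O(\frac{G^2}{\mu}\ln T)$ from one algorithm \cite{maler,usc,asgari,yang}. These guarantees still fall short of a learner who knows $\mu$. They lose a constant factor when $\mu$ is fixed, and a factor as large as $\ln T/\ln\ln T$ when $\mu$ is small.

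In this paper we remove the second loss and determine how much of the first is unavoidable. The main idea is to put a barrier on the normalized sum of past gradients. The learning rate rises sharply as this sum approaches the barrier, and the position of the barrier sets the trade-off between convex and strongly convex losses.

Our contributions are the following.
\begin{itemize}
\item We give one algorithm whose regret is at most $(1+\varepsilon)\frac{G^2}{2\mu}\ln(1+\mu^2D^2T/G^2)$ plus lower-order terms for every $\mu$, and which also has an AdaGrad-type bound (Theorems \ref{thm-main} and \ref{thm-log}). To our knowledge, neither this leading constant nor the minimax order uniformly in $(\mu,T)$ had been attained without knowledge of $\mu$.
\item We show that the factor $1+\varepsilon$ costs a factor $\Theta(\sqrt{\ln(1/\varepsilon)})$ on convex losses (Theorem \ref{thm-lower} and Corollary \ref{cor-price}). In particular, $\varepsilon=0$ is incompatible with regret $O(\sqrt T)$ at all times.
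\item On a box, we obtain these guarantees coordinatewise from gradient descent with diagonal learning rates (Lemma \ref{lem-gd} and Corollary \ref{cor-diag}). We show that monotone learning rates, such as those analyzed in \cite{xie}, cannot achieve them (Theorem \ref{thm-mono}).
\end{itemize}

\section{Related Work}
AdaGrad \cite{adagrad} and the algorithms of \cite{xie} adapt to the size of the gradients. Adaptive online gradient descent \cite{bhr} also adapts to curvature, but it must be told the curvature of each loss. For known parameters the minimax regret has been studied in \cite{abrt,minimax}, and we claim no novelty for its value.

MetaGrad \cite{metagrad} adapts to unknown curvature by aggregating $O(\log T)$ learning rates, with regret $O(\sqrt{T\ln\ln T})$ on convex losses. Later ensembles \cite{maler,usc,unigrad} reach the orders $\sqrt T$ and $\frac1\mu\ln T$. Cutkosky and Orabona \cite{co} use a single learner and get $O(\frac1\mu\ln^2T)$.

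The closest results are two recent algorithms that avoid ensembles. Both have an AdaGrad-type bound on convex losses. On strongly convex losses, Asgari \cite{asgari} obtains the leading term $\frac{2G^2}{\mu}\ln T$, four times that of tuned gradient descent. Yang, Schliserman, Zhao, Koren and Zhang \cite{yang} obtain $C(GD+G^2/\mu)\ln T$ for a numerical constant $C$. They also handle exp-concave losses and an unknown diameter, which we do not.

We borrow several tools. Centering the predictions at a weighted mean of past iterates is due to \cite{cb,co}. Cancelling a second-order regret bound against curvature follows \cite{metagrad,co}. Gradient clipping is from \cite{clip}, and the analysis through a dual potential follows \cite{mo}. Our lower bound uses quadratic losses as in \cite{abrt}. It also uses the fact that a random walk stays within a square-root boundary only with polynomially small probability \cite{breiman}. Such boundaries were applied to anytime regret in \cite{harvey}.

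\section{Problem Formulation}
Let $\X\subset\R^d$ be a compact convex set of diameter at most $D$, where $D>0$ is known. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\X$ for the projection onto $\X$, and $z_+=\max\{z,0\}$. We set $\sign(0)=1$.

In round $t=0,1,\dots$ the learner plays $x_t\in\X$ and observes only a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. The regret and the sum of squared gradients are
\[
R(T)=\sum_{t=0}^{T-1}f_t(x_t)-\min_{u\in\X}\sum_{t=0}^{T-1}f_t(u),\qquad S=\sum_{t=0}^{T-1}\|g_t\|^2 .
\]
We use $\mu$-strong convexity only through the inequality
\begin{equation}\label{eq-sc}
f_t(x_t)-f_t(u)\le\ip{g_t}{x_t-u}-\frac\mu2\|x_t-u\|^2,\qquad u\in\X .
\end{equation}
As in \cite{xie}, gradient bounds refer to the observed subgradients. For a given algorithm, $\Reg_\mu(T)$ denotes the supremum of $R(T)$ over $\mu$-strongly convex losses with $\|g_t\|\le G$. The case $\mu=0$ is that of convex losses.

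\section{Barrier Meta-Regularization}
Our predictions have the form $x=c+ap$. Here $c$ is a weighted mean of the past iterates, $p$ accumulates negative gradients, and $a$ is a learning rate. The rate depends on $p$ and on three scalars: the total weight $A$ of the past iterates, their weighted squared deviation $V$ from $c$, and the current gradient scale $G$.

Fix $\delta\in(0,1/10]$ and put
\[
\gamma=1+3\delta,\qquad Q=4\ln(1/\delta),\qquad L=Q+3,\qquad M=4L^4/\delta^2 .
\]
Note that $L>12$.

\begin{defn}[Barrier]
For $0\le\xi<Q$ let
\[
\kappa(\xi)=1+\frac{\delta e^{\xi/4}}{2(1-\delta e^{\xi/4})},
\]
and let $\kappa(\xi)=+\infty$ for $\xi\ge Q$. For $k\ge2L$ let $\kappa_k=\min\{\kappa,k\}$ and $\chi_k(\xi)=\int_0^\xi\kappa_k(r)\,dr$.
\end{defn}

\begin{defn}[Potential and learning rate]
A \emph{state} is a triple $s=(A,V,G)$ with $G>0$ and $MG^2D^2\le V\le D^2A$. For a state $s$ and $p\in\R^d$ put
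\[
k=\frac{\delta\sqrt A}{LG}=2L\sqrt{\frac{A}{MG^2}},\qquad \Lambda=L+\ln\frac{D^2A}{V},\qquad \xi=\frac{\|p\|^2}{A},\qquad \ell_s(p)=\Lambda-\frac{\chi_k(\xi)}\gamma .
\]
On the ball $\mathcal B_s=\{p:\ell_s(p)\ge0\}$ and on its interior, respectively, define
\[
\rho_s(p)=\gamma\sqrt V\Big(\sqrt{\ell_s(p)}+5\Big),\qquad a_s(p)=\frac{\kappa_k(\xi)}{A}\sqrt{\frac{V}{\ell_s(p)}} .
\]
\end{defn}

Since $\chi_k$ is convex and increasing, $\rho_s$ is concave. Differentiation gives $\nabla\rho_s(p)=-a_s(p)p$.

\begin{remark}
As a function of $\|p\|^2/2$, the potential $-\rho_s$ is convex with derivative $a_s(p)$. If $\mathcal D_s$ is the conjugate of this function, then $a_s(p)$ maximizes $a\|p\|^2/2-\mathcal D_s(a)$. In this sense $\mathcal D_s$ is a regularizer on the learning rate. Informally, $\sqrt{V/\ell_s}$ stands in for $G^2/\mu$, and the factor $\kappa_k$ stays close to $1$ until $\|p\|^2$ approaches $QA$.
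\end{remark}

\subsection{Update Rule}
Given a state $s$, a center $c\in\X$ and a direction $\theta\in\R^d$, we choose the predictor and the learning rate together by solving
\begin{equation}\label{eq-update}
x=\Pi_\X(c+a\theta),\qquad p=\frac{x-c}{a},\qquad \ell_s(p)>0,\qquad a=a_s(p).
\end{equation}
This is one scalar equation in $a>0$. Appendix \ref{app-exist} shows that it has a solution, which bisection locates. Any solution may be used, and we assume it is computed exactly.

\subsection{Diagonal Barrier Meta-Regularization}
If $\X$ is a box with side lengths $D_1,\dots,D_d$, we may instead run a one-dimensional copy of the method on each coordinate, feeding $g_{t,j}$ to copy $j$. We call this the \emph{diagonal version}.

\section{Algorithm Design and Analysis}
In this section we state the algorithm, bound its regret, and show that the bounds are optimal.

\subsection{The Algorithm}
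Algorithm \ref{alg} uses one subgradient per round and $O(d)$ memory. The input $G_0$ need not be a valid gradient bound. For example, it can be the norm of the first nonzero gradient, since the algorithm stays at $x_0$ until that gradient arrives.

\begin{algorithm}[ht]
\caption{Barrier Meta-Regularization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\X$, $D$, $\delta\in(0,1/10]$, $G_0>0$
\STATE Set $c_0=x_0$, $p_0=0$, $A_0=MG_0^2$, $V_0=D^2A_0$, $s_0=(A_0,V_0,G_0)$;
\FOR{$t=0,1,\dots$}
\STATE Play $x_t$ and observe $g_t\in\partial f_t(x_t)$;
\STATE Set $G_{t+1}=\max\{G_t,\|g_t\|\}$ and $\hat g_t=(G_t/G_{t+1})g_t$;
\STATE Set $A'=A_t+\|\hat g_t\|^2$ and $\omega=\|\hat g_t\|^2/A'$;
\STATE Set $V'=V_t+\omega A_t\|x_t-c_t\|^2$ and $c_{t+1}=c_t+\omega(x_t-c_t)$;
\STATE With $m=M(G_{t+1}^2-G_t^2)$, set $A_{t+1}=A'+m$ and $V_{t+1}=V'+mD^2$;
\STATE Obtain $(x_{t+1},p_{t+1})$ from (\ref{eq-update}) with $s_{t+1}=(A_{t+1},V_{t+1},G_{t+1})$, center $c_{t+1}$ and $\theta=p_t-\hat g_t$;
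\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction $x_t,c_t\in\X$. Hence $V'-V_t\le D^2\|\hat g_t\|^2$, and both $(A',V',G_t)$ and $s_{t+1}$ are states.

In one dimension the update is an ordinary gradient step. The proof is in Appendix \ref{app-gd}.

\begin{lemma}\label{lem-gd}
Let $d=1$. In every round with $|g_t|\le G_t$ there is $\alpha_{t+1}>0$ such that $x_{t+1}=\Pi_\X(x_t-\alpha_{t+1}g_t)$.
\end{lemma}

Thus, if $G_0\ge\sup_t\|g_t\|_\infty$, the diagonal version is projected gradient descent with a positive learning rate for each coordinate. As in \cite{xie}, the rate $\alpha_{t+1}$ depends on $g_t$.

\subsection{Online Learning Setting}
Our main result bounds the linearized regret for arbitrary gradients.

\begin{thm}\label{thm-main}
Let $T\ge1$, and let $G$ be any number with $G\ge G_0$ and $G\ge\|g_t\|$ for all $t<T$. For $u\in\X$ put
\[
U=2MG^2D^2+\sum_{t=0}^{T-1}\|g_t\|^2\|x_t-u\|^2 .
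\]
Then Algorithm \ref{alg} satisfies
\begin{equation}\label{eq-main}
\sum_{t=0}^{T-1}\ip{g_t}{x_t-u}\le\gamma\sqrt{U\ln\Big(1+\frac{D^2S}{U}\Big)}+5\sqrt{LU}.
\end{equation}
In particular, for convex losses,
\begin{equation}\label{eq-convex}
R(T)\le6\sqrt L\,D\sqrt{S+2MG^2}.
\end{equation}
\end{thm}

The analogous bounds in \cite{co,asgari,yang} have $\ln T$, or its square, in place of $\ln(1+D^2S/U)$. Our logarithm becomes a constant when $U$ is of the largest possible order, and its coefficient $\gamma$ can be arbitrarily close to $1$.

\begin{proof}[Proof sketch]
We show that the linearized regret of the clipped gradients against every $u\in\X$ stays below $\rho_{s_t}(p_t)+\ip{p_t}{u-c_t}$. The second-order cost of a step has two parts. The growth of $\ln A$ pays for the ordinary part. The growth of $V$ pays for the part caused by the barrier, because a large $\kappa$ places $x_t$ far from $c_t$. Finally, the barrier gives $\|p_T\|^2\le LA_T$. The complete proof is in Appendix \ref{app-regret}.
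\end{proof}

\subsection{Logarithmic Regret Bounds}
The same run of the algorithm satisfies the following bound for every $\mu$. The proof is in Appendix \ref{app-log}.

\begin{thm}\label{thm-log}
In the setting of Theorem \ref{thm-main}, suppose that the losses are $\mu$-strongly convex with $\mu>0$. Then
\begin{equation}\label{eq-log}
R(T)\le\frac{G^2}{2\mu}\left(\gamma\sqrt{\ln\Big(1+\frac{\mu^2D^2S}{G^4}\Big)}+5\sqrt L\right)^2+M\mu D^2 .
\end{equation}
Consequently, for $\delta=1/10$ there is an absolute constant $C$ such that, for all $T\ge1$ and $0<\mu\le2G/D$,
\begin{equation}\label{eq-order}
R(T)\le C\,\frac{G^2}{\mu}\ln\Big(1+\frac{\mu D\sqrt T}{G}\Big).
\end{equation}
\end{thm}

The condition $\mu\le2G/D$ is automatic for losses that are $G$-Lipschitz on a set of diameter $D$. To see the gain in order, take $\mu=G\ln T/(D\sqrt T)$. The earlier rate $\min\{GD\sqrt T,\frac{G^2}{\mu}\ln T\}$ is then $GD\sqrt T$, whereas (\ref{eq-order}) is $O(GD\sqrt T\,\ln\ln T/\ln T)$.

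\begin{cor}\label{cor-diag}
Let $\X$ be a box. Suppose that (\ref{eq-sc}) holds with $\sum_j\mu_j(x_{t,j}-u_j)^2$ in place of $\mu\|x_t-u\|^2$, for some unknown $\mu_j\ge0$. Then the diagonal version satisfies
\[
R(T)\le\sum_{j=1}^d\min\{C_j,C_j'\}.
\]
Here $C_j$ and $C'_j$ are the right sides of (\ref{eq-convex}) and (\ref{eq-log}), evaluated at $D_j$, $\mu_j$, $S=\sum_tg_{t,j}^2$ and the value of $G$ for coordinate $j$. We set $C_j'=\infty$ if $\mu_j=0$.
\end{cor}

So on a box one algorithm gives the orders of both regret theorems of \cite{xie}. Each coordinate benefits from its own curvature, even when $\min_j\mu_j=0$.

\begin{remark}
Unlike \cite{xie}, which runs unconstrained and assumes that the iterates stay bounded, we take $D$ as an input. Our additive constants are large: $M\approx9\cdot10^6$ at $\delta=1/10$. We have not optimized them and make no claim about practical performance.
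\end{remark}

\subsection{Optimality}
\subsubsection{The Price of Adaptation}
Consider deterministic algorithms for which $x_t$ is a function of $g_0,\dots,g_{t-1}$. They may depend on $G$, $D$ and even on $\mu$.

\begin{thm}\label{thm-lower}
Let $\X=[-D/2,D/2]$, $0<\mu\le G/(2D)$ and $n=\mu^2D^2T/G^2$. Every such algorithm has the following properties.
\begin{enumerate}
\item[(a)] $\Reg_\mu(T)\ge c\,\frac{G^2}{\mu}\ln(1+\sqrt n)$ for an absolute constant $c>0$. If $n\ge1$, then also
\[
\Reg_\mu(T)\ge\frac{G^2}{2\mu}\big(\ln n-\ln(158+2\ln n)\big).
\]
\item[(b)] Suppose that $\Reg_0(t)\le KGD\sqrt t$ for all $t\ge t_0$, where $K\ge1$. Then there is a constant $C$, depending only on $K$ and $t_0$, such that for all $T\ge1$,
\[
\Reg_\mu(T)\ge\frac{G^2}{2\mu}\Big(\big(1+e^{-164K^2}\big)\ln n-C\Big).
\]
\end{enumerate}
\end{thm}

Part (a) is the benchmark for known parameters, included for completeness. It shows that (\ref{eq-order}) has the right order and that the leading term of (\ref{eq-log}) is optimal up to the factor $\gamma^2$. Part (b) is the new statement. It shows that some factor larger than $1$ is unavoidable, and it matches our algorithm in the following sense.

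\begin{cor}\label{cor-price}
Let $\X=[-D/2,D/2]$ and $0<\varepsilon\le1/2$. Let $K^*(\varepsilon)$ be the infimum of all $K$ for which one such algorithm satisfies both
\[
\limsup_{T\to\infty}\frac{\Reg_0(T)}{GD\sqrt T}\le K
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\Reg_\mu(T)}{\ln T}\le(1+\varepsilon)\frac{G^2}{2\mu}\quad\text{for all }\mu>0 .
\]
Then
\[
\sqrt{\ln(1/\varepsilon)/164}-1\le K^*(\varepsilon)\le6\sqrt{4\ln(7/\varepsilon)+3}.
\]
The upper bound holds on every domain of diameter at most $D$, in every dimension.
\end{cor}

Both statements are proved in Appendix \ref{app-lower}.

\subsubsection{Monotonicity}
The learning rates analyzed in \cite{xie} never increase \cite[Lemma 7]{xie}. The same is true of AdaGrad. This property alone rules out adaptation to curvature, as we prove in Appendix \ref{app-mono}.

\begin{thm}\label{thm-mono}
Let $\X=[-1,1]$ and $G=1$. Let $x_{t+1}=\Pi_\X(x_t-\alpha_{t+1}g_t)$, where $\alpha_{t+1}>0$ is a function of $g_0,\dots,g_t$ and always $\alpha_1\ge\alpha_2\ge\cdots$. If $\Reg_1(2T)\le r$ with $1\le r\le T/8$, then $\Reg_0(3T)\ge T/(16r)$.
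\end{thm}

Hence a monotone rule with regret $O(\sqrt T)$ on convex losses has regret $\Omega(\sqrt T)$ on strongly convex losses.

\appendix

\section{Solution Existence}\label{app-exist}
We first record the properties of the barrier. For $\xi<Q$ put $q=\delta e^{\xi/4}$. Direct calculation gives
\begin{equation}\label{eq-barrier}
\frac1{1-q}=2\kappa-1,\qquad \frac{d\kappa}{d\xi}=\frac{(\kappa-1)(2\kappa-1)}4,\qquad \int_0^\xi\kappa=\xi+2\ln\frac{1-\delta}{1-q}.
\end{equation}
Since $\sqrt e\le2(1-\sqrt e/10)$, we also have
\begin{equation}\label{eq-small}
\kappa(\xi)\le1+\delta\qquad\text{for }\xi\le2 .
\end{equation}

\begin{lemma}\label{lem-range}
Let $s$ be a state and $p\in\mathcal B_s$. Then $\chi_k(\xi)\le k$ and $\xi\le L$. If moreover $\ell_s(p)>0$ and $\|a_s(p)p\|\le D$, then $\ell_s(p)>1$.
\end{lemma}
\begin{proof}
Let $N=D^2A/V$, so that $1\le N\le(k/2L)^2$. Using $\gamma\le2$ and $\ln z\le z-1$,
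\[
\chi_k(\xi)\le\gamma\Lambda\le2L+4\ln(k/2L)\le k .
\]
Since $\chi_k(\xi)\ge k(\xi-Q)_+$, we get $\xi\le Q+1\le L$.

Now suppose that $0<\ell_s(p)\le1$ and $\|a_s(p)p\|\le D$. Then $\kappa_k(\xi)^2\xi\le N$. If $\xi\le1$, then (\ref{eq-small}) gives $\ell_s(p)\ge L-2>1$. If $\xi>1$, then $\kappa_k(\xi)\le\sqrt N<k$, so $\xi<Q$ and $\kappa_k=\kappa$ on $[0,\xi]$. By (\ref{eq-barrier}), $\chi_k(\xi)\le Q+2\ln(2\sqrt N)$. Hence $\ell_s(p)\ge\Lambda-\chi_k(\xi)\ge3-2\ln2>1$. Both cases are contradictory.
\end{proof}

For a state $s$ and $c\in\X$ define
\[
\psi_{s,c}(u)=\max_{p\in\mathcal B_s}\big\{\rho_s(p)+\ip p{u-c}\big\}.
\]
Along each ray from the origin, $\|a_s(p)p\|$ increases continuously and strictly from $0$ to $\infty$ inside $\mathcal B_s$. So exactly one $p$ satisfies $a_s(p)p=u-c$. By concavity this $p$ attains the maximum.

\begin{lemma}\label{lem-proj}
Equation (\ref{eq-update}) has a solution. Let $(x,p,a)$ be any solution, and let $F$ be an affine function with gradient $\theta$ such that $F\le\psi_{s,c}$ on $\X$. Then $F(u)\le\rho_s(p)+\ip p{u-c}$ for all $u\in\X$.
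\end{lemma}
\begin{proof}
Put $p(a)=(\Pi_\X(c+a\theta)-c)/a$. It is continuous in $a$, and $\|p(a)\|\le D/a$. Equation (\ref{eq-update}) is equivalent to
\[
A^2a^2\,\ell_s(p(a))=V\kappa_k\big(\|p(a)\|^2/A\big)^2 .
\]
The right side lies in $[V,k^2V]$. The left side is at most $A^2a^2\Lambda$ and tends to $\infty$ as $a\to\infty$. The intermediate value theorem gives a solution.

The optimality condition of the projection is $\ip{\theta-p}{u-x}\le0$ for $u\in\X$. Since $x-c=a_s(p)p$, we have $\psi_{s,c}(x)=\rho_s(p)+\ip p{x-c}$. Therefore
\[
F(u)=F(x)+\ip\theta{u-x}\le\psi_{s,c}(x)+\ip p{u-x}=\rho_s(p)+\ip p{u-c}.\qedhere
\]
\end{proof}

\section{Regret in the Online Learning Setting}\label{app-regret}
The first lemma handles one gradient step at a fixed scale $G$. The second handles an increase of $G$.

\begin{lemma}\label{lem-step}
Let $s=(A,V,G)$ be a state. Suppose that $\ell_s(p)>0$, that $y=a_s(p)p$ satisfies $\|y\|\le D$, and that $\|g\|\le G$. Put
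\[
A'=A+\|g\|^2,\quad \omega=\frac{\|g\|^2}{A'},\quad V'=V+\omega A\|y\|^2,\quad s'=(A',V',G),\quad\theta=p-g .
\]
Then $\ell_{s'}(\theta)>0$ and $\rho_{s'}(\theta)\ge\rho_s(p)+\ip{g+\omega\theta}{y}$.
\end{lemma}
\begin{proof}
Write $k,\Lambda,\xi,\ell$ for the quantities at $(s,p)$, and $k',\Lambda',\xi',\ell'$ for those at $(s',\theta)$. By Lemma \ref{lem-range}, $\ell>1$ and $\xi\le L$. In this proof $\kappa$ stands for the number $\kappa_k(\xi)$. Set
\[
h=\kappa-1,\quad W=\sqrt{V/\ell},\quad\nu=\frac{\|g\|}{\sqrt A},\quad b=\frac{\ip pg}{A'},\quad Z=\kappa^2\xi\omega,\quad J=\kappa(b+\xi\omega),\quad v=\frac Z\ell .
\]
Then $y=W\kappa p/A$ and $\omega=\nu^2/(1+\nu^2)$. Substitution and the Cauchy--Schwarz inequality give
\[
\ip{g+\omega\theta}y=WJ,\qquad V'=V(1+v),\qquad \Delta:=\xi'-\xi=-2b+\omega(1-\xi),\qquad b^2\le\xi\omega .
\]
The definition of $k$ gives $k\nu\le\delta/L$, and so $\nu\le\delta/(2L^2)$. Hence
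\begin{equation}\label{eq-sizes}
\sqrt Z\le\kappa\nu\sqrt\xi\le\frac{\delta}{\sqrt L}\le\frac1{30},\qquad k|\Delta|\le\frac{2\delta}{\sqrt L}+\delta\nu\le\delta .
\end{equation}

\emph{Step 1: the change of $\xi$.} The function $h_k=\kappa_k-1$ is positive, continuous and piecewise smooth. By (\ref{eq-barrier}) its derivative lies between $0$ and $h_k(2h_k+1)/4\le kh_k/2$. So by (\ref{eq-sizes}), $h_k\le e^{\delta/2}h$ between $\xi$ and $\xi'$. Taylor's formula gives
\[
\chi_k(\xi')-\chi_k(\xi)\le\kappa\Delta+e^\delta h\big(h+\tfrac12\big)\frac{\Delta^2}4 .
\]
By Young's inequality, $\Delta^2/4\le(1+\delta)\xi\omega+(1+\delta)\omega^2L^2/(4\delta)$. We also have $e^\delta(1+\delta)\le1+3\delta$, $h(h+\frac12)\le\kappa^2\le k^2$ and $k^2L^2\omega\le\delta^2$. Therefore
\begin{align}
\chi_k(\xi')-\chi_k(\xi)&\le\kappa\Delta+h\big(h+\tfrac12\big)\xi\omega+3\delta Z+\delta\omega\notag\\
&=-2J+(1+\delta)\omega+\gamma Z+h\omega(1-\xi/2).\label{eq-step1}
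\end{align}
The equality follows by substituting $\Delta$, $J$, $Z$ and $\kappa=1+h$.

\emph{Step 2: the change of $k$.} Let $E=\chi_{k'}(\xi')-\chi_k(\xi')$. We claim that
\begin{equation}\label{eq-step2}
E+h\omega(1-\xi/2)\le\delta\omega .
\end{equation}
Let $\xi_k$ be the smallest point where $\kappa_k$ equals $k$. Since $k'=k\sqrt{1+\nu^2}$, we have $0\le E\le\frac12k\nu^2(\xi'-\xi_k)_+$.

If $\xi'\le\xi_k$, then $E=0$. In this case (\ref{eq-step2}) is trivial for $\xi\ge2$ and follows from (\ref{eq-small}) for $\xi\le2$.

If $\xi'>\xi_k$, then $k-1\le e^{\delta/2}h$. Since $k\ge24$, this gives $h\ge0.9k$. In particular $h\ge1$, so $\delta e^{\xi/4}\ge2/3$ and $\xi\ge4$. By Lemma \ref{lem-range} and (\ref{eq-sizes}),
\[
k(\xi'-\xi_k)\le k(\xi-\xi_k)_++\delta\le\chi_k(\xi)+\delta\le k+\delta .
\]
Thus $E\le\nu^2(k+\delta)/2\le0.9k\omega\le h\omega$, and the left side of (\ref{eq-step2}) is at most $0$. This proves the claim.

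Adding (\ref{eq-step1}) and (\ref{eq-step2}) gives $\chi_{k'}(\xi')-\chi_k(\xi)\le-2J+\gamma(\omega+Z)$. Also $\Lambda'-\Lambda=-\ln(1-\omega)-\ln(1+v)\ge\omega-v$. Hence
\begin{equation}\label{eq-ell}
\ell'\ge\ell(1+w),\qquad\text{where }\ \ell w=2J/\gamma-Z-v .
\end{equation}

\emph{Step 3: the change of the potential.} We have $|J|\le\sqrt Z+Z$ and $v\le Z$. So $|w|\le2\sqrt Z+4Z\le0.1$, which shows $\ell'>0$. Similarly $\ell|v-w|\le2\sqrt Z+5Z\le3\sqrt Z$. Now
\[
\sqrt{(1+v)(1+w)}=1+\frac{v+w}2-\frac{(v-w)^2}{2(\sqrt{1+v}+\sqrt{1+w})^2}\ge1+\frac{v+w}2-\frac{(v-w)^2}6 .
\]
Multiply by $\sqrt{V\ell}=W\ell$, and use $\ell(v+w)=2J/\gamma-v$ and $\ell(v-w)^2\le9v$. This gives
\[
\sqrt{V'\ell'}-\sqrt{V\ell}\ge WJ/\gamma-2Wv .
\]
Since $\ell>1$,
\[
5\big(\sqrt{V'}-\sqrt V\big)=\frac{5\sqrt V\,v}{\sqrt{1+v}+1}\ge2\sqrt V\,v\ge2Wv .
\]
Adding the last two displays and multiplying by $\gamma$ yields $\rho_{s'}(\theta)-\rho_s(p)\ge WJ$.
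\end{proof}

\begin{lemma}\label{lem-scale}
Let $(A,V,G)$ be a state and let $u,c\in\X$. For $m\ge0$ put $s(m)=(A+m,\,V+mD^2,\,\sqrt{G^2+m/M})$. Then $\psi_{s(m),c}(u)$ is non-decreasing in $m$.
\end{lemma}
\begin{proof}
Each $s(m)$ is a state. The radius of $\mathcal B_{s(m)}$ and the function $\rho_{s(m)}$ vary continuously with $m$, so $\psi_{s(m),c}(u)$ is continuous in $m$. It therefore suffices to show, for each $m$, that all sufficiently small increases of $m$ do not lower its value.

Let $p$ be the maximizer at $m$. Then $\|a_{s(m)}(p)p\|=\|u-c\|\le D$, so $\ell_{s(m)}(p)>1$ by Lemma \ref{lem-range}. Keep $p$ fixed and increase $m$. Neither $\xi$ nor $k=2L\sqrt{(A+m)/(MG^2+m)}$ increases, because $A\ge MG^2$. Hence $C=L+\ln(D^2(A+m))-\chi_k(\xi)/\gamma$ does not decrease. With $\tilde V=V+mD^2$ we have $\tilde V\ell=\tilde V(C-\ln\tilde V)$. This expression increases with $C$, and it increases with $\tilde V$ as long as $\ell>1$. So $\rho_{s(m)}(p)$ does not decrease for a small increase of $m$, and neither does the maximum.
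\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
By (\ref{eq-update}), $x_t-c_t=a_{s_t}(p_t)p_t$ for all $t$. We show by induction that
\begin{equation}\label{eq-inv}
\sum_{i<t}\ip{\hat g_i}{x_i-u}\le\rho_{s_t}(p_t)+\ip{p_t}{u-c_t}\qquad\text{for all }u\in\X .
\end{equation}
This holds at $t=0$. Assume it at $t$. Put $y=x_t-c_t$, $\theta=p_t-\hat g_t$ and $s'=(A',V',G_t)$. Since $c_{t+1}=c_t+\omega y$, the sum at time $t+1$ is at most
\[
F(u):=\rho_{s_t}(p_t)+\ip{p_t}{u-c_t}+\ip{\hat g_t}{x_t-u}=\rho_{s_t}(p_t)+\ip{\hat g_t+\omega\theta}y+\ip\theta{u-c_{t+1}} .
\]
We have $\|\hat g_t\|\le G_t$. So Lemmas \ref{lem-step} and \ref{lem-scale} give $F\le\psi_{s',c_{t+1}}\le\psi_{s_{t+1},c_{t+1}}$ on $\X$. Lemma \ref{lem-proj} now gives (\ref{eq-inv}) at $t+1$.

The updates of the mean and the deviation satisfy
\[
V'+A'\|u-c_{t+1}\|^2=V_t+A_t\|u-c_t\|^2+\|\hat g_t\|^2\|x_t-u\|^2 .
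\]
The initialization and the increases of scale contribute at most $2MG^2D^2$ to $V_t+A_t\|u-c_t\|^2$ in total. Hence $V_T+A_T\|u-c_T\|^2\le U$. Also $A_T\le\bar A:=MG^2+S$ and $U\le2D^2\bar A$.

The function $z\mapsto z(L+\ln(D^2\bar A/z))$ increases on $(0,2D^2\bar A]$, and $D^2\bar A/U\le1+D^2S/U$. Therefore
\[
\rho_{s_T}(p_T)\le\gamma\sqrt{U\ln(1+D^2S/U)}+\gamma(\sqrt L+5)\sqrt U .
\]
By Lemma \ref{lem-range}, $\ip{p_T}{u-c_T}\le\sqrt{LA_T}\,\|u-c_T\|\le\sqrt{LU}$. Clipping costs
\[
\sum_{t<T}\ip{g_t-\hat g_t}{x_t-u}\le D\sum_{t<T}(G_{t+1}-G_t)\le GD\le\sqrt U .
\]
Since $\gamma\le1.3$ and $L>12$, we have $\gamma(\sqrt L+5)+\sqrt L+1\le5\sqrt L$. This proves (\ref{eq-main}).

Finally, (\ref{eq-convex}) follows from $U\ln(1+D^2S/U)\le D^2S$, $U\le D^2(S+2MG^2)$ and $\gamma\le\sqrt L$.
\end{proof}

\section{Logarithmic Bounds}\label{app-log}
\begin{proof}[\textbf{Proof of Theorem \ref{thm-log} and Corollary \ref{cor-diag}}]
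Let $\Phi(U)$ be the right side of (\ref{eq-main}). It increases with $U$. Put
\[
\eta=\mu/G^2,\qquad\beta=\gamma\sqrt{\ln(1+\eta^2D^2S)}+5\sqrt L .
\]
If $U\ge\eta^{-2}$, then $\Phi(U)\le\beta\sqrt U\le\beta^2/(2\eta)+\eta U/2$. If $U<\eta^{-2}$, then $\Phi(U)\le\Phi(\eta^{-2})=\beta/\eta\le\beta^2/(2\eta)$. Moreover $\eta U/2\le M\mu D^2+\frac\mu2\sum_t\|x_t-u\|^2$. In both cases,
\begin{equation}\label{eq-lin}
\sum_{t<T}\Big(\ip{g_t}{x_t-u}-\frac\mu2\|x_t-u\|^2\Big)\le\frac{G^2\beta^2}{2\mu}+M\mu D^2 .
\end{equation}
With (\ref{eq-sc}) this is (\ref{eq-log}).

For (\ref{eq-order}), let $n=\mu^2D^2T/G^2$ and note that $S\le G^2T$. If $n\le1$, then $\frac{G^2}\mu\ln(1+\sqrt n)\ge(\ln2)GD\sqrt T$, and (\ref{eq-convex}) suffices. If $n>1$, use (\ref{eq-log}) together with $\mu D^2\le4G^2/\mu$ and $\ln2\le\ln(1+n)\le2\ln(1+\sqrt n)$.

For Corollary \ref{cor-diag}, the regret against $u$ is at most the sum over $j$ of the left side of (\ref{eq-lin}) for coordinate $j$. Each term is at most $C_j'$ by (\ref{eq-lin}), and at most $C_j$ by the proof of (\ref{eq-convex}).
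\end{proof}

\section{Gradient Descent Form}\label{app-gd}
\begin{proof}[\textbf{Proof of Lemma \ref{lem-gd}}]
Use the notation of the proof of Lemma \ref{lem-step}, with $s=s_t$, $p=p_t$ and $g=g_t$. Here $s_{t+1}=s'$. The map $Y(z)=c_{t+1}+a_{s'}(z)z$ is strictly increasing on the interior of $\mathcal B_{s'}$, and this interior contains $\theta$. Let $\tilde x=Y(\theta)$. Since $x_{t+1}=Y(p_{t+1})$, the numbers $\tilde x-x_{t+1}$ and $\theta-p_{t+1}$ have the same sign or are both zero. The second lies in the normal cone of $\X$ at $x_{t+1}$. Hence $x_{t+1}=\Pi_\X(\tilde x)$.

If $g=0$, then $\tilde x=x_t$ and any rate works. Otherwise put $\kappa'=\kappa_{k'}(\xi')$ and $W'=\sqrt{V'/\ell'}$, and take
\[
\alpha_{t+1}=\frac{x_t-\tilde x}{g}=\frac{W\kappa p-W'\kappa'\theta}{A'g}.
\]
It remains to show that $\alpha_{t+1}>0$. By symmetry assume $p\ge0$. The claim is clear if $p=0$ or $\theta\le0$, so let $p,\theta>0$. By (\ref{eq-sizes}), $\nu\sqrt\xi<1$, which means $\nu/\sqrt\xi>\nu^2$.

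Suppose $g<0$. Then $\theta/p=1+\nu/\sqrt\xi>1+\nu^2$, and so $\xi'\ge\xi$. It follows that $\kappa'\ge\kappa$ and $\ell'\le\ell+\ln(1+\nu^2)\le\ell(1+\nu^2)$. Thus $W'\ge W/(1+\nu^2)$, and $W'\kappa'\theta>W\kappa p$.

Suppose $g>0$. Then $\theta/p=1-\nu/\sqrt\xi<1-\nu^2$ and $\xi'<\xi$. So $\kappa'\le(k'/k)\kappa\le(1+\nu^2)\kappa$. Also $J\ge\kappa b=Z/(\kappa\nu\sqrt\xi)\ge30Z$. By (\ref{eq-ell}) this gives $w\ge v$, and so $W'\le W$. Thus $W'\kappa'\theta<W\kappa p$.
\end{proof}

\section{Lower Bounds}\label{app-lower}
We use the van Trees inequality \cite{gl} in the following form. Let $z$ have a continuously differentiable density $\varphi$ on a compact interval, vanishing at both ends. Given $z$, let the data take finitely many values, with positive probabilities that are smooth in $z$ and have Fisher information $I(z)$. Then every estimator $\hat z$ satisfies
\[
\E(\hat z-z)^2\ge\Big(\int\frac{\varphi'^2}{\varphi}+\E I(z)\Big)^{-1}.
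\]

\begin{proof}[\textbf{Proof of Theorem \ref{thm-lower}}]
Rescale so that $G=D=1$. Then $\mu\le1/2$ and $n=\mu^2T$. Draw $z$ from the density $\varphi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$, for which $\int\varphi'^2/\varphi=16\pi^2\le158$. Given $z$ and the past, draw $g_t\in\{-1,1\}$ with mean $e_t=\mu(x_t-z)\in[-\frac12,\frac12]$, and let
\[
f_t(x)=g_t(x-x_t)+\frac\mu2(x-x_t)^2 .
\]
The algorithm is deterministic, so each sign sequence determines a fixed sequence of losses. We have $\E[f_t(x_t)-f_t(z)]=\E e_t^2/(2\mu)$. Hence
\[
\Reg_\mu(T)\ge\frac{H}{2\mu},\qquad\text{where } H=\sum_{t<T}\E e_t^2 .
\]

Let $\Pp$ be the law of $(g_0,\dots,g_{T-1})$, let $\Pp_0$ be the uniform law on $\{-1,1\}^T$, and write $\KL=\KL(\Pp\|\Pp_0)$. Put $\hat z_t=\E[z\mid g_0,\dots,g_{t-1}]$ and $\bar e_t=\mu(x_t-\hat z_t)$. Then
\[
\E e_t^2=\E\bar e_t^2+\mu^2\,\E(\hat z_t-z)^2 .
\]
Under $\Pp$, the conditional mean of $g_t$ is $\bar e_t$. The chain rule and the bound of relative entropy by the $\chi^2$-divergence give $\KL\le\sum_t\E\bar e_t^2$.

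The score of the first $t$ signs is $-\sum_{i<t}\mu g_i/(1+g_ie_i)$, a sum of martingale differences. Their expected Fisher information is therefore $\sum_{i<t}\E[\mu^2/(1-e_i^2)]\le\mu^2(t+2H)$. By the van Trees inequality,
\begin{equation}\label{eq-H}
H\ge\KL+\sum_{t=0}^{T-1}\frac1{158/\mu^2+2H+t}\ge\KL+\ln\Big(1+\frac n{158+H}\Big).
\end{equation}
For $n\ge1$, distinguishing whether or not $H\ge2\ln n$, we obtain
\begin{equation}\label{eq-H2}
H\ge\min\big\{2\ln n,\ \KL+\ln n-\ln(158+2\ln n)\big\}.
\end{equation}

\emph{Part (a).} The second claim follows from (\ref{eq-H2}) and $\KL\ge0$. For the first, (\ref{eq-H}) gives
\[
2H\ge H+\ln(1+H/158)\ge\ln(1+n/158).
\]
This proves the claim for $n\ge1/4$. If $n<1/4$, apply that case to $\mu'=1/(2\sqrt T)>\mu$. We get $\Reg_\mu(T)\ge\Reg_{\mu'}(T)\ge c'\sqrt T\ge c'\ln(1+\sqrt n)/\mu$ for an absolute constant $c'>0$.

\emph{Part (b).} We show that the guarantee on convex losses forces $\KL$ to be large. Given $z$, the process $\prod_{i<t}(1+g_ie_i)^{-1}$ is a positive martingale with mean $1$. By Doob's maximal inequality, with probability at least $1/2$ it stays below $2$ for all $t\le T$. On this event, the inequality $1+r\le e^r$ gives
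\[
\sum_{i<t}g_i(x_i-z)\ge-\frac{\ln2}\mu\qquad\text{for all }t\le T .
\]
Let $Y_t=\sum_{i<t}g_i$. The algorithm produces the same iterates on the linear losses $x\mapsto g_ix$. Its guarantee against the point $z-\sign(Y_t)/4\in\X$ reads
\[
\sum_{i<t}g_i(x_i-z)+\frac{|Y_t|}4\le K\sqrt t\qquad\text{for }t\ge t_0 .
\]
So with probability at least $1/2$, $|Y_t|\le4K\sqrt t+3/\mu$ for all $t_0\le t\le T$.

Let $\pi_K$ be the probability that a standard normal variable exceeds $17K$. By the central limit theorem, the probability that a sum of $t$ independent uniform signs exceeds $17K\sqrt t$ in absolute value tends to $2\pi_K$. Choose $t_K\ge\max\{t_0,1\}$ such that this probability is at least $\pi_K$ for all $t\ge t_K$. Put $t_1=\lceil t_K/\mu^2\rceil$ and
\[
\mathcal E=\big\{|Y_t|\le7K\sqrt t\ \text{ for all }t_1\le t\le T\big\}.
\]
We have shown that $\Pp(\mathcal E)\ge1/2$.

On $\mathcal E$ we have $|Y_{2t}-Y_t|\le7(1+\sqrt2)K\sqrt t\le17K\sqrt t$ for each $t=2^it_1$ with $2t\le T$. These increments are independent under $\Pp_0$, and their number $r$ is at least $\log_2(n/t_K)-2$. Hence $\Pp_0(\mathcal E)\le e^{-\pi_Kr}$. For $n\ge1$ the data-processing inequality gives
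\[
\KL\ge\Pp(\mathcal E)\ln\frac1{\Pp_0(\mathcal E)}-\ln2\ge0.7\,\pi_K\ln n-C_1 ,
\]
where $C_1$ depends only on $K$ and $t_0$. Also $\ln(158+2\ln n)\le0.2\,\pi_K\ln n+C_2$, where $C_2$ depends only on $K$. By (\ref{eq-H2}), $H\ge(1+\pi_K/2)\ln n-C$ with $C\ge0$.

Integrating the normal density over $[17K,17K+1]$ gives $\pi_K/2\ge e^{-162K^2}/(2\sqrt{2\pi})\ge e^{-164K^2}$. This proves (b) for $n\ge1$. For $n<1$ it follows from $H\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-price}}]
Run Algorithm \ref{alg} with $G_0=G$ and $\delta=\varepsilon/7$. Then $\gamma^2\le1+\varepsilon$, so (\ref{eq-convex}) and (\ref{eq-log}) give the upper bound.

Conversely, an algorithm with both properties satisfies the hypothesis of Theorem \ref{thm-lower}(b) with $K+1$ and some $t_0$. Taking $\mu=G/(2D)$ and $T\to\infty$ gives $e^{-164(K+1)^2}\le\varepsilon$.
\end{proof}

\section{Monotonicity}\label{app-mono}
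\begin{proof}[\textbf{Proof of Theorem \ref{thm-mono}}]
For $2T$ rounds let $g_t=\sign(x_t)$ and $f_t(x)=g_t(x-x_t)+\frac12(x-x_t)^2$. Then $f_t(x_t)-f_t(0)\ge|x_t|/2$, so $\sum_{t<2T}|x_t|\le2r$. Hence some even $\tau\le2T-2$ satisfies $|x_\tau|+|x_{\tau+1}|\le2r/T\le1/4$. The projection is inactive in round $\tau$, so $\alpha_{\tau+1}=|x_{\tau+1}-x_\tau|\le2r/T$.

Now consider $3T$ linear losses. The first slopes are $g_0,\dots,g_\tau$. The next $m=\lceil T/(8r)\rceil$ slopes equal $\sigma=\sign(\sum_{t\le\tau}g_t)$, and the remaining slopes are zero. The iterates up to $x_{\tau+1}$ and the rate $\alpha_{\tau+1}$ are unchanged. By monotonicity,
\[
|x_t|\le\frac14+(m-1)\frac{2r}T\le\frac12\qquad\text{for }\tau<t\le\tau+m .
\]
Take $u=-\sigma$. The first $\tau+1$ rounds contribute $\sum_{t\le\tau}|x_t|+|\sum_{t\le\tau}g_t|\ge0$ to the regret against $u$. Each of the next $m$ rounds contributes at least $1/2$. So the regret is at least $m/2\ge T/(16r)$.
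\end{proof}

\end{document}
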